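# Hierarchical Graph Partitioning Without Regularity

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In hierarchical graph partitioning, $n$ communicating tasks are assigned to the $k$ leaves of a machine hierarchy of height $h$. Hajiaghayi, Johnson, Khani and Saha showed that for constant $h$ the communication cost can be approximated within $O(\log n)$ while the leaf capacities are violated by a constant factor. They assume that the hierarchy is *regular*: nodes on the same level have equally many children.

We show that constant violation extends to irregular hierarchies of height two and, unless P = NP, no further. At height three it is NP-hard to achieve any constant violation, even with cost ratio $2^n$. Unless NP has quasi-polynomial-time algorithms, the violation must be $\Omega(\sqrt{\log\log k})$ at height three and at least $(\log k)^{1-\epsilon}$ at every fixed height from four on. These bounds hold when the task graph is a weighted tree, all demands are one, and only the last level of branching is irregular.

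Randomized polynomial-time algorithms show that both jumps are real. With cost ratio $O(\log n)$ on arbitrary graphs, they achieve violation $O(1)$ at height two, $O(\log\log k)$ at height three, and $O(\log k)$ at every fixed height.

**Categories and Subject Descriptors:** G.2.2 [Discrete Mathematics]: Graph Theory

**General Terms:** Theory; Algorithms

**Keywords:** Hardness of approximation; Graph partitioning; Vector scheduling

## 1. INTRODUCTION

A scheduler that pins tasks to cores tries to keep heavily communicating tasks on one socket, or at least in one rack. The machine that it sees is rarely symmetric. Hardware of several generations is mixed, and some cores have failed or belong to other users. Even when all cores are identical, sockets then offer different numbers of them. We ask how much overload this asymmetry forces on an efficient scheduler.

The hierarchical graph partitioning (HGP) problem of Hajiaghayi et al. [8] models the scheduler's task. The input consists of:

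- a graph $G=(V,E)$ on $n$ tasks, with demands $d(v)\in(0,1]$ and edge weights $w(e)\ge0$;
- a rooted tree $H$ with $k$ leaves, all at level $h$, where the root has level $0$;
- cost multipliers $cm(0)\ge\dots\ge cm(h)=0$.

The normalization $cm(h)=0$ loses nothing [8, Lemma 1]. A solution is a map $p$ from $V$ to the leaves of $H$. Its cost is
$$c(p)=\sum_{uv\in E}w(uv)\cdot cm\big(\mathrm{LCA}_H(p(u),p(v))\big),$$
where $\mathrm{LCA}_H$ is the level of the lowest common ancestor. Its *violation* is the largest total demand on a leaf. We assume that a solution of violation at most one exists, and write OPT for the least cost of such a solution.

The only structural assumption in [8] is that $H$ is regular at each level. We drop this assumption throughout.

### 1.1 Related Works

Height one is balanced partitioning. It has no finite approximation ratio without violation unless P = NP [1], and it has ratio $O(\log n)$ with violation $1+\epsilon$ [7]. For regular hierarchies of constant height, ratio $O(\log n)$ with violation $(1+\epsilon)(h+1)$ is obtained in [8]. Räcke and Stotz [14] improved the violation in that model to $(1+\epsilon)h$, in polynomial time for all heights.

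Partitioning into parts of unequal sizes was studied by Krauthgamer et al. [11] and by Makarychev and Makarychev [12]. Both obtain constant violation. This is essentially the irregular case of height two, and it suggests that regularity might be only a convenience.

HGP with unit demands is a special case of capacitated metric labeling. For that problem, Andrews et al. [2] showed under a complexity assumption that any finite ratio requires violation $(\log k)^{1/2-\epsilon}$. Their problem has assignment costs, which can forbid a label to a vertex. HGP has none. To our knowledge, no superconstant lower bound on the violation was known for HGP at any fixed height.

Our reductions pass through $d$-dimensional vector scheduling. On identical machines, it has an approximation scheme for fixed $d$ [5]. When $d$ is part of the input, Sandeep [16] proved hardness $(\log d)^{1-\epsilon}$ under a quasi-polynomial assumption, strengthening a reduction of Chekuri and Khanna [5]. On unrelated machines, Harris and Srinivasan [9] achieve ratio $O(\log d/\log\log d)$.

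### 1.2 Results and Techniques

**Definition 1** *An $(\alpha,\beta)$-approximation algorithm returns a solution of cost at most $\alpha\cdot\mathrm{OPT}$ and violation at most $\beta$. An instance is* simple *if $G$ is a tree, all demands are one, and $H$ is regular at each of the levels $0,\dots,h-2$.*

The hierarchy of a simple instance is thus a regular machine with some cores removed. Let QP denote deterministic quasi-polynomial time. Our main result concerns height three.

**Theorem 1** *The following hold for simple instances of height three.*

1. *For every constant $\beta$, there is no polynomial-time $(2^n,\beta)$-approximation unless $\mathrm P=\mathrm{NP}$.*
2. *For some constant $c_0>0$, there is no quasi-polynomial-time $(2^n,c_0\sqrt{\log\log k})$-approximation unless $\mathrm{NP}\subseteq\mathrm{QP}$.*

One more level increases the necessary violation exponentially.

**Theorem 2** *Fix $h\ge4$ and $\epsilon\in(0,1)$. Unless $\mathrm{NP}\subseteq\mathrm{QP}$, there is no quasi-polynomial-time $(2^n,(\log k)^{1-\epsilon})$-approximation for simple instances of height $h$.*

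Both theorems apply even if the guarantee is required only for large $k$. They extend to randomized algorithms under the bounded-error versions of the assumptions. The next theorem shows that neither height can be lowered.

**Theorem 3** *For every fixed $h$, HGP on arbitrary graphs and hierarchies has a randomized $(O(\log n),\beta)$-approximation with expected polynomial running time, where $\beta=O(\log k)$. For $h=3$ one can take $\beta=O(\log\log k)$, and for $h=2$ one can take $\beta=O(1)$.*

| Height | Violation needed, unless NP ⊆ QP | Violation achieved |
|---|---|---|
| $2$ | – | $O(1)$ |
| $3$ | $\Omega(\sqrt{\log\log k})$ | $O(\log\log k)$ |
| fixed $h\ge4$ | $(\log k)^{1-\epsilon}$ | $O(\log k)$ |

We do not determine the exponent of $\log\log k$ at height three. It lies between $1/2$ and $1$.

The algorithm of [8] first finds nested clusters of the right sizes and then packs them. This works because nodes on one level are interchangeable. Without regularity, they need not even be comparable. A rack with one socket of $100$ cores and a rack with $10^4$ single-core sockets can each host work that badly overloads the other. We show that widely separated socket sizes behave as independent resources, so that a rack has a capacity *vector*.

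At height three, only $O(\log k)$ coordinates are available. The known hard instances of vector scheduling need far more. We therefore give a new reduction from Label Cover, in which each machine sees few jobs and coordinates can be reused. It also shows that vector scheduling on unrelated machines is NP-hard within $\Omega(\sqrt{\log d})$ for large *fixed* $d$ (Corollary 1). At height four, capacity vectors can serve as names for subtrees. This provides exponentially many resources, enough to embed the instances of [5, 16].

The algorithms round a Sherali–Adams relaxation [17] level by level, in the manner of Kleinberg and Tardos [10]. Conditional capacity constraints were used for tree-shaped workloads in [3]. We handle arbitrary graphs by conditioning on one representative of each cluster. At height three, we add the eviction procedure of [12]. For $d$ resources the violation obtained there is $O(d)$; a tail bound makes it logarithmic in our setting.

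## 2. PRELIMINARY

Logarithms are to base two, and $[m]=\{1,\dots,m\}$. We call the leaves of $H$ *cores* and their parents *sockets*. At height three, the level-one nodes are *racks*. We use four published results. The first is parallel repetition applied to Feige's 3SAT-5.

**Proposition 1 ([6, 15])** *There is a constant $\gamma\in(0,1)$ with the following property. For each $r\ge1$, a 3SAT formula of size $s$ can be converted in time $s^{O(r)}$ into a bipartite graph on $U\cup X$, with a map $\pi_{ux}:[7^r]\to[2^r]$ on each edge. Vertices of $U$ have degree $3^r$ and vertices of $X$ have degree $5^r$. If the formula is satisfiable, some labels $\sigma_u,\tau_x$ satisfy $\pi_{ux}(\sigma_u)=\tau_x$ on all edges. Otherwise, every labeling does so on at most a $2^{-\gamma r}$ fraction of the edges.*

**Proposition 2 ([18])** *For some $\eta\in(0,1)$, approximating the chromatic number of an $m$-vertex graph within $m/2^{(\log m)^{1-\eta}}$ is NP-hard under deterministic quasi-polynomial-time reductions.*

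**Proposition 3 ([13])** *On the events of positive probability in a probability space, $\Pr[A\triangle B]/\Pr[A\cup B]$ is a pseudometric.*

**Proposition 4 ([4])** *Given a pseudometric $\rho$ on at most $n$ points, one can sample in polynomial time a partition into parts of diameter at most $1/2$ that separates each pair $u,v$ with probability $O(\log n)\rho(u,v)$.*

## 3. HGP ON TREES

This section proves the lower bounds. Both use the following intermediate problem.

**Definition 2** *A* tree packing *instance with parameters $(g,\Delta,D,B)$ consists of rooted trees $T$ and $M$. In both, all leaves are at level $g$ and each node has at most $\Delta$ children. Each leaf $J$ of $T$ has a nonzero vector $y_J\in\{0,\dots,B\}^D$. Each leaf $u$ of $M$ has a vector $z_u\in\{0,\dots,B\}^D$.*

*A $\beta$-packing is a map $\phi:V(T)\to V(M)$ that preserves the root and the parent relation, and satisfies, coordinatewise,*
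$$\sum_{J:\phi(J)=u}y_J\le\beta z_u\qquad\text{for every leaf }u\text{ of }M.$$

**Lemma 1** *Let $g$ be fixed and let $\beta\ge1$ be an integer. Put $R=\beta B+2$ and $N=2B\Delta^gR^{2D}$. From a tree packing instance one can construct, in time $N^{O(1)}$, a number $C$ and a simple HGP instance of height $g+2$ with $n\le N/2\le k\le N$, such that:*

1. *If a $1$-packing exists, then $\mathrm{OPT}\le C$.*
2. *If some solution has cost at most $2^nC$ and violation at most $\beta$, then a $\beta$-packing exists.*

PROOF. Let $h=g+2$.

*The hierarchy.* Start from $M$. For each leaf $u$ and each $i\in[D]$, attach to $u$ exactly $z_{u,i}R^{2D-2i}$ sockets with $R^i$ cores each. These sockets hold $z_{u,i}R^{2D-i}$ cores. Summed over $i$, this is at most $BR^{2D}$.

Now pad the tree so that every node at a level less than $g$ has $\Delta$ children, and every level-$g$ node has $BR^{2D}$ sockets. Each socket added by padding has one core. Then $N/2\le k\le N$, and only the sockets have unequal degrees.

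*The graph.* For each leaf $J$ of $T$ and each $i\in[D]$, attach to $J$ exactly $y_{J,i}R^{2D-2i}$ children, called *blocks*, with $R^i$ leaves each. Call the resulting tree $\hat T$. Its leaves are the tasks, each of demand one. There are $n\le N/2\le k$ of them, so the instance is feasible.

Let $Q=2^nn+1$. For each internal node $S$ of $\hat T$, at level $j$, choose one task below each child of $S$. Join the chosen tasks by a path with edge weights $Q^j$. The resulting graph $G$ is a tree, and the tasks below $S$ induce a subtree whose weights are all at least $Q^j$. Set $cm(j)=Q^{h-j}$ for $j<h$, and $C=nQ^h$.

*Part 1.* Follow the $1$-packing down to level $g$. At each leaf of $M$, there are then enough sockets to give every block its own socket of the same size. Give every task its own core in that socket. An edge of weight $Q^j$ stays below one level-$j$ node, so it costs at most $Q^h$. The total is at most $C$.

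*Part 2.* Let $S$ be a node of $\hat T$ at level $j$, where $1\le j<h$. If its tasks were not all placed below one level-$j$ node of $H$, some edge would cost at least
$$Q^j\,cm(j-1)=Q^{h+1}>2^nC.$$
So they lie below a single such node $\phi(S)$. Mapping root to root, we obtain a map $\phi$ that preserves the parent relation.

A block of size $R^i$ cannot use a smaller socket, since some core would then receive at least $R>\beta$ tasks. In particular, no padding socket is used. As every $y_J$ is nonzero, $\phi$ maps $T$ into $M$.

Fix a leaf $u$ of $M$ and let $Y_i=\sum_{\phi(J)=u}y_{J,i}$. Compare the tasks in blocks of size $R^i$ with the cores that they may use:
$$Y_iR^{2D-i}\le\beta\sum_{i'\ge i}z_{u,i'}R^{2D-i'}\le R^{2D-i}\Big(\beta z_{u,i}+\frac{\beta B}{R-1}\Big).$$
The last fraction is less than one. By integrality, $Y_i\le\beta z_{u,i}$. □

Hence a $(2^n,\beta)$-approximation distinguishes instances with a $1$-packing from instances with no $\beta$-packing: compare the cost of its output with $2^nC$. To exclude only a polynomial ratio $\alpha$, take $Q=\lceil\alpha\rceil n+1$. All weights and multipliers are then polynomially bounded.

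**Height three.** We first construct an assignment problem with few constraints per machine. Given an integer $\beta\ge1$, set
$$c=\lceil6/\gamma\rceil,\qquad t=c\beta,\qquad r=\lceil(2/\gamma)\log(4t)\rceil,\qquad\delta=2^{-\gamma r}.$$
These choices give
$$4t\delta\le\delta^{1/2}\qquad\text{and}\qquad\delta^{c/2}\le8^{-r}.\tag{1}$$

Call a set $P\subseteq[2^r]\times[5^r]$ *sparse* if $|P|\le t5^r$ and each $\tau\in[2^r]$ is the first entry of at most $5^r/4$ pairs of $P$. A function $f$ *avoids* $P$ if $(\tau,f(\tau))\notin P$ for all $\tau$. The following family plays the role of the partition systems in set cover reductions [6].

**Lemma 2** *There is a family $\mathcal F$ of at most $10^r16^t$ injections $[2^r]\to[5^r]$ such that every sparse set is avoided by some member. It can be found in time $2^{t^{O(1)}}$.*

PROOF. Fix a sparse $P$, and let $p_\tau5^r$ be its number of pairs with first entry $\tau$. Choose a random injection one value at a time. At least $5^r/2$ values are always available. So, whatever the earlier choices, step $\tau$ meets $P$ with probability at most $2p_\tau\le1/2$. Since $1-a\ge4^{-a}$ on $[0,1/2]$, the injection avoids $P$ with probability at least
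$$\prod_\tau(1-2p_\tau)\ge16^{-\sum_\tau p_\tau}\ge16^{-t}.$$

We can therefore repeatedly choose, by exhaustive search, an injection that avoids a $16^{-t}$ fraction of the remaining sparse sets. After $10^r16^t$ choices, at most $2^{10^r}e^{-10^r}<1$ sets remain. The time bound follows from $10^r=t^{O(1)}$. □

Take the instance of Proposition 1, and identify the neighbors of each $x\in X$ with $[5^r]$.

**Definition 3** *The* machines *are the vertices of $U$, and the* jobs *are the pairs $(x,f)\in X\times\mathcal F$. Job $(x,f)$ is* eligible *for the machines in the image of $f$. For such a machine $u$, a label $\sigma\in[7^r]$* serves *the job at $u$ if $f(\pi_{ux}(\sigma))=u$.*

*A* test *at $u$ is a sequence of $t$ jobs eligible for $u$, with repetitions allowed. Its* capacity *is the largest number of positions served at $u$ by a single label, or $1$ if that number is zero. An* assignment *sends each job to a machine for which it is eligible. The* load *of a test at $u$ is the number of its positions whose job is assigned to $u$.*

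At most $L=30^r16^t=2^{O(\beta)}$ jobs are eligible for a machine. Each machine thus has at most $L^t=2^{O(\beta^2)}$ tests, regardless of the size of the formula.

**Lemma 3** *If the formula is satisfiable, some assignment keeps every test within its capacity. Otherwise, every assignment loads some test to more than $\beta$ times its capacity.*

PROOF. Given a labeling that satisfies all edges, assign $(x,f)$ to $f(\tau_x)$. Every job assigned to $u$ is then served by $\sigma_u$. This proves the first claim.

Suppose that the formula is unsatisfiable, and fix an assignment. Let $P_x$ be the set of pairs $(\tau,u)$ for which some job $(x,f)$ with $f(\tau)=u$ is assigned to $u$. Call such a job a *witness* of the pair. Because $f$ is injective, a label $\sigma$ serves the witness at $u$ exactly when $\pi_{ux}(\sigma)=\tau$.

If a machine $u$ occurs in $t$ pairs of some $P_x$, their witnesses form a test of capacity $1$ and load $t>\beta$. We may therefore assume that $|P_x|\le t5^r$ for all $x$.

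Every job is assigned, so no member of $\mathcal F$ avoids $P_x$. By Lemma 2, $P_x$ is not sparse. Hence some label $\tau_x$ occurs in more than $5^r/4$ of its pairs. Call an edge $ux$ *good* if $(\tau_x,u)\in P_x$. More than a quarter of all edges are good.

Let $g_u$ be the number of good edges at $u$, and let
$$m_u=\max_\sigma\big|\{x:ux\text{ is an edge and }\pi_{ux}(\sigma)=\tau_x\}\big|.$$
By Proposition 1, $\sum_um_u$ is at most $\delta$ times the number of edges. So some machine $u$ has $m_u<4\delta g_u$.

Draw $t$ good edges $ux$ at this machine, uniformly and independently, and take a witness of $(\tau_x,u)$ for each. This gives a test of load $t$. A fixed label serves each position independently with probability less than $4\delta$. By (1), the probability that some label serves at least $c$ positions is at most
$$7^r\binom tc(4\delta)^c\le7^r(4t\delta)^c\le(7/8)^r<1.$$
Thus some test has load $t=c\beta$ and capacity at most $c-1$. □

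In vector scheduling on unrelated machines, each job has a nonnegative $d$-dimensional load vector for each machine. The goal is to minimize the largest load over all machines and coordinates.

**Corollary 1** *For every sufficiently large fixed $d$, this problem is NP-hard to approximate within $\Omega(\sqrt{\log d})$.*

PROOF. Take the largest $\beta$ with $L^t\le d$, and give each test of a machine its own coordinate. There, an eligible job has load equal to its multiplicity in the test divided by the capacity. It has load zero in unused coordinates. An ineligible job has load $\beta+1$ everywhere. Apply Lemma 3. □

In tree packing, a job has only one vector and there is no eligibility rule. The next proof removes both differences.

PROOF OF THEOREM 1. Greedily color $U$ with $15^r$ colors so that machines with a common neighbor get different colors. Write $\mathrm{col}(u)$ for the color of $u$. Each job is eligible for at most one machine of each color. Give the machines distinct binary names $u_1\dots u_b$, where $b=\lceil\log|U|\rceil$.

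Let $T$ and $M$ be stars whose leaves are the jobs and the machines, respectively. Put $B=tL$. The vectors have two kinds of coordinates.

*Name coordinates* are triples $(q,i,e)$, where $q$ is a color, $i\in[b]$ and $e\in\{0,1\}$. Let
$$I_u=\{(\mathrm{col}(u),i,u_i):i\in[b]\}.$$
Machine $u$ has entry $0$ on $I_u$ and entry $B$ on the other name coordinates. A job has entry $0$ on the union of the sets $I_u$ of its eligible machines, and entry $1$ on the other name coordinates. This union contains at most one of $(q,i,0)$ and $(q,i,1)$, so the job's vector is nonzero.

*Test coordinates* are pairs $(q,i)$, where $q$ is a color and $i\in[L^t]$. The entry of a job is its multiplicity in the $i$th test of its eligible machine of color $q$. It is $0$ if there is no such machine or test. The entry of machine $u$ is the capacity of its $i$th test if $q=\mathrm{col}(u)$ and this test exists. Otherwise it is $B$.

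An assignment that respects all test capacities is a $1$-packing. Indeed, eligible jobs vanish on $I_u$, and an entry $B$ is never exceeded because a machine receives at most $L$ jobs with entries at most $t$.

Conversely, suppose that a $\beta$-packing sends a job to $u$. The job must vanish on $I_u$. So it has an eligible machine with the color and the name of $u$, which is $u$ itself. The packing is therefore an assignment, and it loads each test to at most $\beta$ times its capacity.

By Lemma 3, satisfiable formulas give a $1$-packing, and unsatisfiable formulas give no $\beta$-packing. The parameters are
$$g=1,\qquad\Delta\le s^{O(r)}L,\qquad D=15^r(2b+L^t),\qquad B=2^{O(\beta)}.$$
Lemma 1 produces a simple instance of height three with
$$\log N\le2^{O(\beta^2)}\log s.$$

For constant $\beta$, the reduction takes polynomial time. This proves part 1.

For part 2, take $\beta=\lceil\sqrt{\log\log s}\rceil$. Then $N$ and the time of the reduction are quasi-polynomial in $s$. Also $\log\log k\le C_1\beta^2$ for an absolute constant $C_1$. With $c_0=C_1^{-1/2}$, the assumed algorithm has violation at most $\beta$, and so decides 3SAT in quasi-polynomial time. □

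**Height four.** The scheduling instance below, with one resource per clique of a lexicographic power, comes from [5, 16]. We include its analysis because we need to control its size when Lemma 1 is applied.

PROOF OF THEOREM 2. Let $\Gamma$ be a graph on $m$ vertices, with $m$ large. With $\eta$ from Proposition 2, now set
$$q=\lceil2^{(\log m)^{1-\eta}}\rceil,\qquad r=\lceil(2/\epsilon)\log\log m\rceil,\qquad t=2^r.$$
The vertices of $\Gamma^i$ are the sequences of $i$ vertices of $\Gamma$. Two sequences are adjacent if their entries at the first position where they differ are adjacent in $\Gamma$. If $\chi(\Gamma)\le q$, coloring each entry shows that $\chi(\Gamma^r)\le q^r$.

If $\chi(\Gamma)>q^r$, then every $q^r$-coloring of $\Gamma^i$ has a monochromatic clique of size $2^i$. This is trivial for $i=0$. For $i>0$, each first entry $v$ determines a copy of $\Gamma^{i-1}$, which contains a monochromatic clique of size $2^{i-1}$. Give $v$ the color of that clique. Some edge of $\Gamma$ is monochromatic, and the union of its two cliques has the required size.

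We build a tree packing instance with $g=2$. The graph $\Gamma^r$ has at most $m^{rt}$ nonempty cliques of size at most $t$. Give them distinct names of $\lceil rt\log m\rceil$ bits. The vector of a clique is its name followed by the complement of its name. No such vector has its support inside that of another.

The root of $M$ has $q^r$ children, and each of them has one leaf for every named clique. The root of $T$ has a child for each vertex of $\Gamma^r$, and this child has one leaf for every named clique containing the vertex. Each leaf carries the vector of its clique.

A packing must send each leaf to a leaf of the same clique. It is therefore determined by a $q^r$-coloring of $\Gamma^r$. If $\chi(\Gamma)\le q$, a proper coloring gives a $1$-packing. If $\chi(\Gamma)>q^r$, there is no $(t-1)$-packing.

Add a path of $h-4$ edges above both roots, and apply Lemma 1 with $B=1$ and $\beta=t-1$. Since $\log m\le t^{\epsilon/2}$, for large $m$ we get
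$$\log N=O(r^2t\log m)\le t^{1+\epsilon}.$$
Thus $N$ is quasi-polynomial in $m$, and $(\log k)^{1-\epsilon}\le t^{1-\epsilon^2}\le t-1$.

Run the assumed algorithm. If its cost is at most $2^nC$, then $\chi(\Gamma)\le q^r$, and we report $q^r$. Otherwise $\chi(\Gamma)>q$, and we report $m$. Since $q^{r+1}=m^{o(1)}$, this approximates $\chi(\Gamma)$ within $\max(q^r,m/q)=m/q$. Proposition 2 gives $\mathrm{NP}\subseteq\mathrm{QP}$. □

## 4. HGP ON ARBITRARY GRAPH G

This section proves Theorem 3. Constants may depend on $h$.

**The relaxation.** For each set of at most $h+2$ tasks, the linear program has a probability distribution over their assignments to cores. These distributions must agree on common subsets. Every event that depends on at most $h+2$ tasks then has a well-defined probability $\mathbf P$. We reserve $\Pr$ and $\mathbb E$ for the randomness of the algorithm.

Write $v\in a$ for the event that $v$ is placed in the subtree of node $a$. For a set $C$ of cores, define $v\in C$ likewise. For each core $\ell$ and each assignment $A$ of at most $h$ tasks, including the empty assignment, we require
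$$\sum_vd(v)\,\mathbf P[A\wedge v\in\ell]\le\mathbf P[A].\tag{2}$$
By summation, (2) holds for every event $A$ on at most $h$ tasks. The objective is the sum of the expected edge costs. The program has size $(nk)^{O(h)}$, and its value LP is at most OPT.

Let $F^j_{uv}$ be the event that $u$ and $v$ lie in the subtrees of different level-$j$ nodes. On this event their multiplier is at least $cm(j-1)$. Hence, for each $j\in[h]$,
$$\sum_{uv\in E}w(uv)\,cm(j-1)\,\mathbf P[F^j_{uv}]\le\mathrm{LP}.\tag{3}$$

**Definition 4** *A level-$j$* piece *is a triple $(S,a,A)$. Here $S\subseteq V$, the node $a$ is at level $j$, and $A$ is an event of positive probability on at most $j$ tasks. We require $\mathbf P[v\in a\mid A]\ge1/2$ for all $v\in S$. The* mass *of the piece on a nonempty set $C$ of cores is*
$$\frac1{|C|}\sum_{v\in S}d(v)\,\mathbf P[v\in a\wedge v\in C\mid A].$$

By (2), every mass is at most one. Taking $C$ to be the cores of $a$ shows that the demand of $S$ is at most twice the number of these cores.

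**Trials.** Fix a piece $(S,a,A)$ at a level $j<h$. Let $\deg a$ be the number of children of $a$, and put $\kappa=1/(n\deg a)$. Write $x_v(b)=\mathbf P[v\in b\mid A]$. A *trial* has three steps.

1. Choose a child $b$ of $a$ uniformly. On the tasks $v\in S$ with $x_v(b)>0$, define
$$\rho_b(u,v)=\frac{\mathbf P[\text{exactly one of }u,v\text{ is in }b\mid A]}{\mathbf P[\text{at least one of }u,v\text{ is in }b\mid A]}.$$
2. Partition these tasks using Proposition 4, and fix a representative in each part.
3. Choose $u\in V$ and $\theta\in[0,1]$ uniformly. If $u$ is a representative, the trial *hits* the tasks $v$ in its part with $x_v(b)\ge\theta$, and we put $A'=A\wedge(u\in b)$. Otherwise it hits nothing.

Any three tasks, together with those of $A$, have a joint distribution. So $\rho_b$ is a pseudometric by Proposition 3.

**Lemma 4** *If $S'$ is a nonempty set of hit tasks, then $(S',b,A')$ is a piece. Moreover, let $v,v'\in S$, and let $F$ be an event on $v$ and at most one other task. Then:*

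1. *$\Pr[v\text{ is hit}]=\kappa\,\mathbf P[v\in a\mid A]\ge\kappa/2$.*
2. *$\mathbb E\big[\mathbf 1_{v\text{ is hit}}\cdot\mathbf P[F\wedge v\in b\mid A']\big]\le2\kappa\,\mathbf P[F\wedge v\in a\mid A]$.*
3. *Exactly one of $v,v'$ is hit with probability at most*
$$O(\kappa\log n)\big(\mathbf P[F^{j+1}_{vv'}\wedge v\in a\mid A]+\mathbf P[F^{j+1}_{vv'}\wedge v'\in a\mid A]\big).$$

PROOF. A hit task $v$ has $\rho_b(u,v)\le1/2$, so
$$\mathbf P[u\in b\wedge v\in b\mid A]\ge\tfrac12\max(x_u(b),x_v(b)).$$
This gives $\mathbf P[v\in b\mid A']\ge1/2$, as a piece requires. It also gives $x_u(b)\ge x_v(b)/2$.

The trial chooses $b$ and hits $v$ with probability $\kappa x_v(b)$. Summing over $b$ proves part 1. When this happens,
$$\mathbf P[F\wedge v\in b\mid A']\le\frac{\mathbf P[F\wedge v\in b\mid A]}{x_u(b)}\le\frac{2\,\mathbf P[F\wedge v\in b\mid A]}{x_v(b)}.$$
Multiplying by $\kappa x_v(b)$ and summing proves part 2.

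The trial chooses $b$ and hits exactly one of $v,v'$ with probability at most
$$\kappa\Big(|x_v(b)-x_{v'}(b)|+O(\log n)\,\rho_b(v,v')\min(x_v(b),x_{v'}(b))\Big),$$
where the second term is absent if the minimum is zero. This is at most $O(\kappa\log n)$ times $\mathbf P[\text{exactly one of }v,v'\text{ is in }b\mid A]$. Summing over $b$ proves part 3. □

**Rounding.** To *split* a piece, declare all its tasks *waiting* and run independent trials. The waiting tasks hit by a trial form a new piece and stop waiting. We stop when no task waits. By Lemma 4, each task waits for at most $2/\kappa$ trials in expectation.

We start from the piece consisting of $V$, the root and the sure event. We split all pieces independently, level by level. The level-$h$ pieces assign the tasks to cores.

The *price* of the resulting nested family is $\sum_{uv\in E}w(uv)\,cm(j_{uv})$, where $j_{uv}$ is the last level at which $u$ and $v$ share a piece. It bounds the cost of every solution that keeps each level-$j$ piece in the subtree of one level-$j$ node, for all $j$.

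**Lemma 5** *The expected price is $O(\log n)\cdot\mathrm{LP}$.*

PROOF. Let $\nu_i(v,F)=\mathbf P[F\wedge v\in a\mid A]$, where $(S,a,A)$ is the level-$i$ piece containing $v$. Each trial is independent of whether $v$ is waiting at its start. Sum part 2 of Lemma 4 over the trials in which $v$ waits. Their expected number is at most $2/\kappa$, so $\mathbb E\,\nu_{i+1}(v,F)\le4\,\mathbb E\,\nu_i(v,F)$. Hence $\mathbb E\,\nu_i(v,F)\le4^i\,\mathbf P[F]$.

Two tasks $v,v'$ of one level-$(j-1)$ piece are separated only if a trial hits exactly one of them while both wait. Sum part 3 in the same way. The probability that they are first separated at level $j$ is at most
$$O(\log n)\,\mathbb E\big[\nu_{j-1}(v,F^j_{vv'})+\nu_{j-1}(v',F^j_{vv'})\big]\le O(\log n)\,\mathbf P[F^j_{vv'}].$$
Now apply (3) for each $j$. □

**Lemma 6** *Let $Z_j(C)$ be the total mass of the level-$j$ pieces on $C$. The demand assigned to $C$ is at most $2|C|Z_h(C)$. For any $\xi>0$, conditioned on the level-$j$ pieces,*
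$$\Pr\big[Z_h(C)>16^h(Z_j(C)+\xi)\big]\le e^{-\xi}.$$

PROOF. The first claim follows from Definition 4, because the node of a level-$h$ piece is a core.

Consider one trial in the splitting of a piece, and condition on the past. Let $W$ be the part of this piece's mass on $C$ that comes from waiting tasks. Let $Y$ be the decrease of $W$ in the trial, and let $X$ be the mass on $C$ of the new piece, or zero if there is none. Both $X$ and $Y$ lie in $[0,1]$. Lemma 4 gives
$$\mathbb EX\le2\kappa W\le4\,\mathbb EY.$$
For $0<\lambda\le1$,
$$e^{\lambda X/16-\lambda Y}\le1+(e^{\lambda X/16}-1)-(1-e^{-\lambda Y})\le1+\frac{\lambda X}8-\frac{\lambda Y}2.$$
The right side has expectation at most one. So if $W'$ is the mass on $C$ of the pieces created so far, then $\exp(\lambda W'/16+\lambda W)$ is a nonnegative supermartingale.

The splitting ends almost surely, with $W=0$. By Fatou's lemma and the independence of different splittings,
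$$\mathbb E\big[e^{\lambda Z_{i+1}(C)/16}\mid\text{level-}i\text{ pieces}\big]\le e^{\lambda Z_i(C)}.$$
Use $\lambda=16^{-i}$ for $i=j,\dots,h-1$. The conditional expectation of $\exp(16^{-h}Z_h(C))$ is then at most $\exp(Z_j(C))$. Markov's inequality finishes the proof. □

Apply Lemma 6 to each single core, with $j=0$ and $\xi=\ln4k$. Since $Z_0(C)\le1$, the violation is $O(\log k)$ with probability at least $3/4$. By Lemma 5, the cost is $O(\log n)\cdot\mathrm{LP}$ with probability at least $3/4$. Both conditions can be checked, so we repeat until they hold. This proves the first claim of Theorem 3.

**Height three.** Group the sockets of each rack by the value $\lfloor\log(\text{number of cores})\rfloor$. The cores of one group form a *class*. Let $K\le1+\log k$ be the largest number of classes in a rack. We will obtain violation $O(\log2K)$.

There may be too many racks for a union bound. Following [12], we change how the root piece is split. Each rack keeps its pieces in order of creation. Put
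$$\Theta=9\lceil\log2K\rceil+1.$$
After each trial, while the pieces of a rack have total mass above $\Theta$ on one of its classes, *evict* the oldest piece of that rack. Its tasks start waiting again. As before, we stop when no task waits.

**Lemma 7** *With evictions, each task still waits for at most $2/\kappa$ trials in expectation.*

PROOF. A task is *placed* whenever it joins a new piece. At the root, a trial places a waiting task with probability exactly $\kappa$. So the expected number of placements is $\kappa$ times the expected number of waiting trials.

We show by induction on $m$ that, from any state, each task is placed at most twice in expectation during the next $m$ trials. The case $m=0$ is trivial. Assume the claim for $m-1$.

Fix a class $C$. From any state, part 2 of Lemma 4 and (2) bound the expected mass created on $C$ in at most $m-1$ trials by
$$\frac1{|C|}\sum_vd(v)\cdot\frac2\kappa\cdot2\kappa\,\mathbf P[v\in C]\le4.$$
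The created mass therefore reaches $8$ with probability at most $1/2$. When it first does so, it is below $9$, and the same bound applies from the state at that moment. By repetition, it reaches $9i$ with probability at most $2^{-i}$.

A piece has mass at most one on each class. It is therefore evicted only if later pieces create mass above $\Theta-1$ on some class of its rack. Within $m-1$ trials of its creation, this has probability at most $K\cdot2^{-\lceil\log2K\rceil}\le1/2$.

Now consider the first placement of a task during the next $m$ trials. The task is evicted in the remaining trials with probability at most $1/2$. If it is, the induction hypothesis bounds its expected number of further placements by two. The total expectation is at most $1+\frac12\cdot2=2$. Letting $m$ grow proves the lemma. □

The procedure thus ends in expected polynomial time, with $Z_1(C)\le\Theta$ for every class.

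Lemma 5 remains valid. The value $\nu_1(v,F)$ of the final piece of $v$ is at most the sum of the values over all its placements. Also, two tasks are placed and evicted together until a trial hits exactly one of them while both wait. Both estimates in that proof therefore need only the waiting bound of Lemma 7.

Next, split the pieces of each rack down to the cores, without evictions. By Lemma 6 with $j=1$, with probability at least $1/2$ all classes of that rack satisfy
$$Z_3(C)\le Z^*:=16^3(\Theta+\ln2K).$$
Repeat this step separately in each rack until it succeeds. Conditioning on success at most doubles the expected price incurred inside the rack. The total expected price is still $O(\log n)\cdot\mathrm{LP}$.

Finally, we repack each class. Suppose that it has $m$ sockets, with sizes in $[2^i,2^{i+1})$. Its total demand is at most $m2^{i+2}Z^*$, and each of its level-two pieces has demand at most $2^{i+2}$. Reassign these pieces one at a time, each to the currently least loaded socket of the class. Every socket receives demand at most $2^{i+2}(Z^*+1)$, which is at most $4(Z^*+1)$ per core.

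Within each socket, assign the level-three pieces in the same way to the least loaded core. Each has demand at most two, so the violation is at most
$$4Z^*+6=O(\log2K).$$
Every piece stays in the subtree of one node of its level, so the cost is at most the price. We repeat the whole rounding until the price is at most twice the bound on its expectation.

Since $K\le1+\log k$, the violation at height three is $O(\log\log k)$. For height two, place each socket in a rack of its own and use the multipliers $cm(0),cm(1),cm(1),0$. Costs are unchanged and $K=1$, so the violation is $O(1)$. This completes the proof of Theorem 3. □
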